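# Detection limits for tail heteroskedasticity and tail heterogeneity across many samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pooling extreme value estimators presupposes that the samples share a tail index (tail homogeneity) or have asymptotically equivalent extreme quantiles (tail homoskedasticity). We study how well these assumptions can be tested from $m$ independent samples of size $N$ when $s$ of the samples violate them. The tails belong to a Hall–Welsh class with known radius and known second-order parameter $\rho<0$, and $\log m$ is at most a small multiple of $N$. Put $\nu=-\rho/(1-2\rho)$. For tail homoskedasticity, the minimax separation rate is $(\log m/N)^{\nu}$ when $s$ is polynomially smaller than $m^{1-\nu}$, and $(m/s)^{1/2}(N\sqrt m)^{-\nu}$ when $s$ is polynomially larger. In between, we determine it up to a power of $\log m$. The transition therefore occurs at $s=m^{(1-\rho)/(1-2\rho)}$, whereas it occurs at $s=\sqrt m$ under a null hypothesis of identical distributions. For tail homogeneity and $m\le N^{-4\rho}$, the same rates hold up to logarithms. The lower bounds rest on a contour integral that approximates the likelihood of an outlying sample by a signed mixture of null likelihoods.

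*Keywords:* Extreme values; Heavy tails; Minimax testing; Pooling; Sparse alternatives

## 1. Introduction

Extreme observations are scarce, so it is attractive to combine the records of several weather stations, insurers or machines. Daouia, Padoan and Stupfler [4] give a general theory of such combinations. They pool Hill estimators under tail homogeneity and Weissman estimators under tail homoskedasticity, and they supply a likelihood ratio-type test for each assumption. For a fixed number $m$ of samples, these tests have chi-square limits and are consistent against fixed alternatives (their Corollaries 3 and 4). Their estimation theory also covers $m\to\infty$ for identically distributed samples. This raises the question of how small a violation of either assumption can be detected by any test, and how the answer depends on $m$.

For fixed $m$, related tests appear in [8, 14, 16], and [7] tests for heteroskedastic extremes over time. Chen and Zhou [3] study tests of maximum type for many tail indices, and Yang [18] tests tail homogeneity in the presence of covariates. Minimax bounds for estimating a single tail go back to [10]; see also [6]. To our knowledge, minimax separation rates for comparing many tails have not been derived.

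The theory of sparse signal detection suggests an answer. If $s$ out of $m$ Gaussian means are nonzero, looking at each coordinate separately is rate-optimal when $s$ is polynomially smaller than $\sqrt m$, and adding up squares does better beyond $\sqrt m$ [1, 5, 11]. The same transition appears when each coordinate is a smooth function [9]. We recover it for heavy tails when the null hypothesis says that the samples are identically distributed.

Our main result is that this answer fails for the hypotheses that pooling actually requires. Tail homoskedasticity lets every sample have its own second-order behavior, and the homoskedastic samples can then mask many more than $\sqrt m$ outlying ones. The transition moves to

$$s=m^{(1-\rho)/(1-2\rho)}.$$

This equals $m^{2/3}$ for $\rho=-1$ and $m^{3/4}$ for $\rho=-1/2$, and the exponent tends to 1 as $\rho\uparrow0$. Polynomially below this level, no test improves on the rate obtained by inspecting the samples one at a time. Even knowing that the samples are independent is of no help there.

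The tests that attain our rates are simple, and the work lies in the lower bounds. We use two priors obtained from the positive and negative parts of a signed measure. This device comes from [2, 15] and from testing imprecise null hypotheses [12, 13]. Our difficulty is that a test may combine any number of thresholds, and the tolerance allowed by the null hypothesis vanishes as the threshold rises. We treat all thresholds together by embedding the perturbation in an analytic family and moving a line of integration. The argument is related to the three-lines theorem, which was used for a different minimax problem in [17].

Section 2 describes the model and the tests. Section 3 states the rates, and Section 4 discusses what remains open. Appendix A contains the approximation theorem, and Appendix B the remaining proofs.

## 2. Testing the assumptions behind pooling

### 2.1. Model and separation radius

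Fix $\beta=-\rho>0$ and $L>0$, and put $\nu=\beta/(2\beta+1)$. Let $\mathcal D(\gamma,\sigma,a)$ be the set of laws of $X$ for which $T=(X/\sigma)^{-1/\gamma}$ has, on $(0,1/4]$, a density $f$ satisfying

$$|f(t)-a|\le Lt^\beta .$$

Here $T=\infty$ if $X\le0$. This is a class of the type used in [10]. Its members have tail index $\gamma$ and tail quantile function $U(t)\sim\sigma(at)^\gamma$.

We observe $N$ independent draws from each of $F_1,\dots,F_m$. Unless stated otherwise, the samples are independent. We consider two problems.

**(S) Tail homoskedasticity.** Here $F_j\in\mathcal D(\gamma,\sigma,a_j)$, where $\gamma,\sigma>0$ are common and unknown and $a_j\in[1/2,2]$. Put $\theta_j=a_j$.

**(I) Tail homogeneity.** Here $F_j\in\mathcal D(\gamma_j,\sigma_j,a_j)$, where $\gamma_j,a_j\in[1/2,2]$ and $\sigma_j>0$ are unknown. Put $\theta_j=\gamma_j$.

In both problems the null hypothesis is $H_0:\theta_1=\dots=\theta_m$. In (S) this says that $U_j(t)/U_\ell(t)\to1$ for all $j,\ell$, which is assumption $(\mathcal H)$ of [4]. The alternative is

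$$H_1(s,r):\qquad \#\{j:|\theta_j-\theta|\ge r\}\ge s\quad\text{for every }\theta\in\mathbb R .$$

Fix $\alpha\in(0,1)$. The *separation radius* $r^*(s)$ is the infimum of those $r$ for which some test $\phi$ satisfies

$$\sup_{H_0}\mathbb E\phi+\sup_{H_1(s,r)}\mathbb E(1-\phi)\le\alpha .$$

Tests may use all the data, as well as $\beta$ and $L$. Throughout the paper we assume

$$m\ge2,\qquad 1\le s\le m/2,\qquad \log m\le c_0N, \tag{1}$$

where $s$ is an integer and $c_0=c_0(\beta,L,\alpha)>0$ is sufficiently small. The last condition corresponds to the requirement $N/\log m\to\infty$ in the many-machine theory of [4].

The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may change from line to line. They depend only on $\beta,L,\alpha$, and on $\eta$ in statements that involve a parameter $\eta$.

### 2.2. Two tests

Cut each sample into three blocks of size $N'=\lfloor N/3\rfloor$, using the same observation indices in all samples. Given a sample fraction $\tau$, define $Z_j$ from the second block of sample $j$ and $Z_j'$ from its third block, as follows.

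- In (S), merge the first blocks and take their $\lceil mN\tau\rceil$th largest value as a threshold. Then $Z_j$ and $Z_j'$ are the numbers of exceedances of this threshold, divided by $N'\tau$.
- In (I), $Z_j$ and $Z_j'$ are Hill estimators based on $\lceil N\tau\rceil$ log-excesses. They are set to 0 when undefined.

Let $B$ be a large constant. The *counting test* $\phi_s$ uses $\tau=(\log(m/s)/N)^{1/(2\beta+1)}$. It rejects when

$$\#\{j:|Z_j-\theta|>B\tau^\beta\}\ge s/2\quad\text{for every }\theta\in\mathbb R .$$

In particular, $\phi_1$ rejects when the range of the $Z_j$ is large.

The *quadratic test* $\phi_Q$ uses $\tau=(N\sqrt m)^{-1/(2\beta+1)}$. It rejects when

$$Q=\sum_{j=1}^m(Z_j-\overline Z)(Z_j'-\overline{Z'})>B\,\frac{\sqrt m}{N\tau}.$$

In (S), the quantity $N\tau$ may be far below 1, so that most samples have no exceedance at all.

## 3. Optimal separation rates

Define

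$$\psi(s)=\min\left\{\left(\frac{\log(m/s)}N\right)^{\nu},\ \sqrt{\frac ms}\,\left(\frac1{N\sqrt m}\right)^{\nu}\right\}.$$

### 3.1. Tail homoskedasticity

**Theorem 1.** *Consider problem (S) under (1), and fix $\eta>0$.*

1. *For every $s$,*
$$c\,(\log 2m)^{-C}\,\psi(s)\le r^*(s)\le C\,\psi(s).$$
*The upper bound is attained by $\max(\phi_1,\phi_Q)$, which does not depend on $s$.*
2. *If $s\le m^{1-\nu-\eta}$, then $r^*(s)\asymp(\log m/N)^\nu$.*
3. *If $s\ge m^{1-\nu+\eta}$, then $r^*(s)\asymp(m/s)^{1/2}(N\sqrt m)^{-\nu}$.*

Thus, up to a constant factor in the separation, $m^{1-\nu-\eta}$ outlying samples are as hard to detect as one.

**Remark 1 (On the location of the transition).** The minimax estimation rate is $N^{-\nu}$ in one sample and $(mN)^{-\nu}$ in the merged data. If $s$ parameters are each moved by $N^{-\nu}$, their average moves by $(s/m)N^{-\nu}$. This equals $(mN)^{-\nu}$ exactly when $s=m^{1-\nu}$. We offer this only as an interpretation of the exponent; the theorem covers every statistic of the data.

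**Remark 2 (Comparison with the test based on Weissman estimators).** For fixed $m$, Theorem 1 gives the rate $N^{-\nu}$. The statistic $L_n(p)$ of [4] does not attain it. This statistic is a quadratic form in the log-Weissman estimators at level $1-p$, multiplied by $k/\log^2(k/(np))$. Here $n=mN$, $k$ is the total effective sample size, and $k/(np)\to\infty$.

Start from a common law with $f(t)=1+bt^\beta$ on $(0,1/2)$, for a small $b>0$. The absence of asymptotic bias, under which the chi-square limit is derived, forces $k=o(N^{2\nu})$. Multiplying sample $j$ by $e^{\vartheta_j}$ adds $\vartheta_j$ to its log-Weissman estimator and leaves the matrix of the quadratic form unchanged. The limiting power therefore equals the level whenever $\max_j|\vartheta_j|=o(\log(k/(np))/\sqrt k)$. This includes separations of larger order than $N^{-\nu}$.

### 3.2. Tail homogeneity

**Theorem 2.** *Consider problem (I) under (1). Statement 2 of Theorem 1 holds. If moreover $m\le N^{4\beta}$, then statement 1 holds as well.*

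In particular, the test $\phi_1$, which looks only at the largest and smallest Hill estimates, is rate-optimal for all $s\le m^{1-\nu-\eta}$.

The results take a compact form when heterogeneity is measured by a norm. For $2\le q<\infty$, let $r_q^*$ be the separation radius for the alternative

$$\inf_\theta\Big(\frac1m\sum_{j=1}^m|\theta_j-\theta|^q\Big)^{1/q}\ge r .$$

**Corollary 1.** *Assume $m\ge2$ and $\log m\le c_0N$. Consider either (S), or (I) with $m\le N^{4\beta}$. Then $r_2^*\asymp(N\sqrt m)^{-\nu}$, and for $q>2$,*

$$c\,(\log2m)^{-C}(Nm^{1/q})^{-\nu}\le r_q^*\le C\,(\log 2m)^{\nu}(Nm^{1/q})^{-\nu}.$$

### 3.3. Dependent samples and the distributed framework

We compare these rates with those of two neighboring models, both of which appear in [4].

In the first, the data are $N$ independent copies of an $m$-dimensional vector with margins $F_j$ and an arbitrary unknown copula. Write $r^*_{\rm dep}(s)$ for its separation radius.

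In the second, the samples are independent and the null hypothesis is reduced to $F_1=\dots=F_m$, as in distributed inference. The alternative is unchanged. Write $r^*_{\rm id}(s)$ for its separation radius.

**Theorem 3.** *Assume (1), and fix $\eta>0$.*

1. *In both (S) and (I), $r^*_{\rm dep}(s)\asymp(\log(m/s)/N)^\nu$ for every $s$.*
2. *In (S), $r^*_{\rm id}(s)\asymp(\log m/N)^\nu$ for $s\le m^{1/2-\eta}$, and $r^*_{\rm id}(s)\asymp(\sqrt m/(sN))^\nu$ for $s\ge\sqrt m$.*

Theorem 3 follows from standard arguments and serves as a benchmark. It shows that independence does not improve the rate when $s\le m^{1-\nu-\eta}$. It also shows that in (S), for $s\asymp m^{\xi}$ with fixed $\xi\in(1/2,1)$, the ratio $r^*(s)/r^*_{\rm id}(s)$ grows as a power of $m$.

**Remark 3 (On the second-order condition).** The lower bounds remain true if every margin must also satisfy condition $\mathcal C_2(\gamma_j,\rho,A_j)$ of [4], with $A_j(t)$ proportional to $t^\rho$. In each law used in the proofs, replace $f$ on $(0,t_2)$ by $a+Lt^\beta/2$, and adjust the mass beyond $1/4$. The new law lies in the same class and satisfies the condition. The change in total variation tends to 0 with $t_2$, uniformly over the laws used.

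## 4. Discussion

Testing whether many samples may be pooled can be polynomially harder than testing whether they have the same distribution. The size of the gap is governed by the second-order parameter.

We have not determined the logarithmic factor when $s=m^{1-\nu+o(1)}$, nor, in (I), when $s$ is larger than this. In (I) with $m>N^{4\beta}$, only the range $s\le m^{1-\nu-\eta}$ is settled. Unequal sample sizes are not treated. Finally, our least favorable null laws have second-order terms that oscillate on a logarithmic scale over the observed range. The lower bounds make no claim about models in which these terms have a known parametric form.

## Appendix A: Approximating an outlying sample by null samples

Let $T_1,\dots,T_N$ be independent and uniform on $(0,1)$, and let $X_i=1/T_i$. All norms in this appendix are $L^2$ norms. For a complex $g\in L^2(0,1)$ that vanishes outside $(0,1/4]$, put

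$$g^\circ=g-2\Big(\int g\Big)\mathbf 1_{(1/2,1)} .$$

Then $\int g^\circ=0$ and $\|g^\circ\|^2\le2\|g\|^2$. Define

$$\Lambda(g)=\prod_{i=1}^N\{1+g^\circ(T_i)\}=1+\sum_{p\ge1}\Lambda_p(g),\qquad \Lambda_p(g)=\sum_{i_1<\dots<i_p}\ \prod_{l=1}^p g^\circ(T_{i_l}).$$

When $g$ is real and $1+g^\circ\ge0$, we call the law of $1/T$, with $T$ of density $1+g^\circ$, *the law associated with $g$*. A sample from it has likelihood ratio $\Lambda(g)$.

The map $\Lambda_p$ is a continuous homogeneous polynomial of degree $p$. It takes values in the $p$th subspace of the Hoeffding decomposition, and these subspaces are mutually orthogonal. Moreover

$$\|\Lambda_p(g)\|^2=\binom Np\|g^\circ\|^{2p}\le\frac{(2N\|g\|^2)^p}{p!}. \tag{A.1}$$

The constructions depend on parameters $\kappa\in(0,1/8]$, $K\ge1$ and $x>0$ with $K^2x\le\log m$. Define an amplitude $\delta$ and a level $t_0$ by

$$Lt_0^\beta=K\delta,\qquad N\delta^2t_0=\kappa x .$$

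Equivalently,

$$\delta=(L/K)^{1/(2\beta+1)}(\kappa x/N)^\nu,\qquad t_0^{2\beta+1}=\frac{\kappa K^2x}{L^2N}. \tag{A.2}$$

By (1), we have $t_0\le1/4$ and $K\delta\le1/2$ if $c_0$ is small. Let

$$\mathcal N=\{b\text{ real}:\ |b(t)|\le Lt^\beta\mathbf 1\{t<t_0\}\}.$$

The law associated with any $b\in\mathcal N$ belongs to $\mathcal D(1,1,1)$. Hence any $m$ such laws satisfy $H_0$, in both problems.

**Theorem A.1.** *Let $h\ge1$ be an integer, let $J\ge1$ and $A>0$, and suppose that $K=1+h/J$. Put*

$$H=(2h+1)e^{\pi J},\qquad \omega=\frac{1/2-2\kappa}{\beta+\kappa}.$$

*Let $g$ be real and satisfy*

$$|g(t)|\le\delta\,(t/t_0)^{-\kappa}\,\mathbf 1\{t<t_0\}. \tag{A.3}$$

*Then there is a real signed measure $\mu_g$ on $\{b\in\mathcal N:2N\|b\|^2\le K^2x\}$, of total variation at most $CHA$, such that $R_p(g)=\Lambda_p(g)-\int\Lambda_p\,d\mu_g$ satisfies*

$$\|R_p(g)\|^2\le CA^{-2\omega}\,\frac{x^p}{p!},\qquad 1\le p\le2h .$$

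*The remainder $R_1(g)$ is linear in $g$, and $C$ depends only on $\beta$.*

**Proof.** For complex $z$, put $g_z(t)=g(t)(t/t_0)^z$. The map $z\mapsto g_z$ is holomorphic, with values in $L^2$, on $\operatorname{Re}z>-1/2+\kappa$. On the strip

$$-1/2+2\kappa\le\operatorname{Re}z\le\beta+\kappa,$$

it satisfies

$$2N\|g_z\|^2\le\frac{2N\delta^2t_0}{1+2\operatorname{Re}z-2\kappa}\le x. \tag{A.4}$$

Apply the residue theorem on this strip to

$$z\mapsto z^{-1}e^{z^2}A^{z/(\beta+\kappa)}\Lambda_p(g_z).$$

The factor $e^{z^2}$ makes the contributions of distant horizontal segments vanish. We obtain

$$\Lambda_p(g)=\int\Lambda_p(g_z)\,d\varrho_+(z)+\int\Lambda_p(g_z)\,d\varrho_-(z). \tag{A.5}$$

Here $\varrho_+$ and $\varrho_-$ are complex measures on the right and left edges of the strip. They do not depend on $g$ or $p$, and their total variations are at most $CA$ and $CA^{-\omega}$ respectively.

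On the right edge, $|g_z(t)|\le\delta(t/t_0)^\beta=Lt^\beta/K$. The real functions

$$b_{z,l}=\operatorname{Re}g_z+(l/J)\operatorname{Im}g_z,\qquad l=-h,\dots,h,$$

satisfy $|b_{z,l}|\le K|g_z|$. They therefore belong to $\mathcal N$, and $2N\|b_{z,l}\|^2\le K^2x$.

For $p\le2h$, the map $w\mapsto\Lambda_p(\operatorname{Re}g_z+(w/J)\operatorname{Im}g_z)$ is a polynomial of degree at most $2h$. Let $\ell_l$ be the Lagrange basis polynomials for the nodes $-h,\dots,h$. Evaluating at $w=iJ$ gives

$$\Lambda_p(g_z)=\sum_{l=-h}^h\ell_l(iJ)\,\Lambda_p(b_{z,l}).$$

Since $|iJ-l|\ge J$ and $(h+l)!\,(h-l)!\ge(h!)^2$,

$$|\ell_l(iJ)|=\frac{J\prod_{v=1}^h(J^2+v^2)}{|iJ-l|\,(h+l)!\,(h-l)!}\le\prod_{v\ge1}\Big(1+\frac{J^2}{v^2}\Big)=\frac{\sinh\pi J}{\pi J}\le e^{\pi J}.$$

Let $\mu_g$ be the image of the real measure $\operatorname{Re}\{\ell_l(iJ)\,d\varrho_+(z)\}$ under $(z,l)\mapsto b_{z,l}$. Its total variation is at most $CHA$. Taking real parts in (A.5) gives

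$$R_p(g)=\operatorname{Re}\int\Lambda_p(g_z)\,d\varrho_-(z).$$

This expression is linear in $g$ when $p=1$. The bound on its norm follows from (A.1) and (A.4). ∎

The exponent in Theorems 1 and 2 comes from

$$0\le\frac1\nu-(2+2\omega)=\frac1\beta-2\omega\le C\kappa. \tag{A.6}$$

## Appendix B: Proofs of the results

### B.1. Auxiliary results

The first lemma describes the statistics of Section 2.2. Put $\alpha'=\alpha/12$ and $u=N\tau^{2\beta+1}$.

**Lemma B.1.** *Assume (1) and one of the following:*

- *(a) $\log2\le u\le\log m$, with arbitrary dependence as in Section 3.3;*
- *(b) $m^{-1/2}\le u\le1$, the samples are independent, and $m\le N^{4\beta}$ in problem (I).*

*One can modify the $Z_j,Z'_j$ on an event of probability at most $\alpha'$ so that the following holds. With probability at least $1-\alpha'$ over the first blocks, there is $\lambda\in[1/2,32]$ such that, conditionally on these blocks:*

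- *in case (a), for $C\le B\le\tau^{-\beta}$,*
$$\mathbb P(|Z_j-\lambda\theta_j|>B\tau^\beta)\le3e^{-cB^2u};$$
- *in case (b), the $2m$ variables are independent with variances at most $C/(N\tau)$, and $Z_j,Z'_j$ have a common mean $M_j$ with $|M_j-\lambda\theta_j|\le C\tau^\beta$.*

*The constants $c,C$ remain valid when $c_0$ is decreased.*

**Proof.** Decreasing $c_0$ makes $N$ as large and $\tau$ as small as needed. Choose $t_*\le1/4$ with $Lt_*^\beta\le1/4$. On $(0,t_*]$, all the densities $f$ lie between $1/4$ and $3$.

*Problem (S).* Let $S(t)$ count the observations in the first blocks with $T\le t$. Then

$$\mathbb ES(\tau/2)\le mN\tau/2,\qquad \mathbb ES(32\tau)\ge2mN\tau .$$

In case (b), $\operatorname{Var}S(t)\le\mathbb ES(t)$ and $mN\tau\ge N^{2\nu}$. In case (a), $S(t)$ is a sum of independent variables in $[0,m]$, so $\operatorname{Var}S(t)\le m\,\mathbb ES(t)$; moreover $N\tau\gtrsim N^{2\nu}$. In both cases, Chebyshev's inequality shows that the $T$-value $\widehat t$ of the threshold lies in $[\tau/2,32\tau]$ with probability at least $1-\alpha'$.

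Put $\lambda=\widehat t/\tau$. Conditionally on the first blocks, the exceedance counts are binomial with $N'$ trials and success probability $\widehat t\,\{a_j+O(\tau^\beta)\}$. The claims follow from the binomial moments and Bernstein's inequality. No modification is needed.

*Problem (I).* Take $\lambda=1$ and $k=\lceil N\tau\rceil$. In both cases $N\tau\ge1$, so $k\le2N\tau$. Consider one block of sample $j$. Write its $T$-values as $P^{-1}(V_i)$, where $P$ is their distribution function and the $V_i$ are uniform, with increasing order statistics $V_{(i)}$.

For $t\le t_*$ we have $P(t)\asymp t$ and $P(t)/(tf(t))=1+O(t^\beta)$. Integrating $d\log t/d\log P$ shows that, when $V_{(k+1)}\le t_*/4$,

$$Z_j=\gamma_j\overline E\,\{1+O(V_{(k+1)}^\beta)\},\qquad \overline E=\frac1k\sum_{i=1}^k\log\frac{V_{(k+1)}}{V_{(i)}}. \tag{B.1}$$

By Rényi's representation, $\overline E$ is distributed as a mean of $k$ independent unit exponentials and is independent of $V_{(k+1)}$. Also,

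$$\mathbb P(V_{(k+1)}>v)=\mathbb P(\mathrm{Bin}(N',v)\le k)\le2^ke^{-N'v/2}. \tag{B.2}$$

Redefine $Z_j=\gamma_j\overline E$ when $V_{(k+1)}>t_*/4$, and do the same for $Z_j'$. The probability that any variable changes is at most $2me^{-cN}\le\alpha'$. Now (B.1) always holds.

By (B.2), $\mathbb EV_{(k+1)}^{2\beta}\lesssim\tau^{2\beta}$. The bias is therefore $O(\tau^\beta)$, and the variance is $O(1/k+\tau^{2\beta})$. In case (b), $\tau^{2\beta}=u/(N\tau)\le1/(N\tau)$, which proves the claim.

In case (a), (B.2) gives $V_{(k+1)}\le C\tau$ except with probability at most $e^{-N\tau}\le e^{-B^2u}$. We also have $|\overline E-1|\le B\tau^\beta/4$ except with probability at most $2e^{-cB^2u}$. Conclude by (B.1). ∎

We now return to the notation of Appendix A and construct the outlying laws. Put $\zeta=0$ in (S) and $\zeta=\delta^2$ in (I).

**Lemma B.2.** *In each problem there are real functions $g_+,g_-$ satisfying (A.3), with*

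$$|g_+(t)+g_-(t)|\le\sqrt\zeta\,\delta\,(t/t_0)^{-\kappa},$$

*whose associated laws are allowed in the model, with $\gamma=\sigma=1$ in (S). Their parameters $\theta_+,\theta_-$ lie on opposite sides of 1, and $|\theta_\pm-1|\ge c\kappa\delta$.*

**Proof.** In (S), take $g_\pm=\pm\delta\mathbf 1_{(0,t_0)}$. Since $\delta\le Lt_0^\beta$, the associated laws belong to $\mathcal D(1,1,1\pm\delta)$.

In (I), let $d=c_1\kappa\delta$ with $c_1=c_1(\beta,L)$ small, and take

$$g_\pm(t)=\{(1\pm d)(t/t_0)^{\pm d}-1\}\,\mathbf 1\{t<t_0\}.$$

These functions have integral zero, and the associated tail indices are $\gamma_\pm=1/(1\pm d)$. For $v\ge0$ and $|w|\le\kappa/2$, the first two derivatives of $w\mapsto(1+w)e^{-wv}$ are bounded by $C\kappa^{-1}e^{\kappa v}$ and $C\kappa^{-2}e^{\kappa v}$. Taylor's formula with $v=\log(t_0/t)$ gives (A.3) and the bound on $g_++g_-$.

It remains to check membership in the class. For $\gamma=\gamma_\pm$, take $\sigma=t_0^{\gamma-1}$, so that $(X/\sigma)^{-1/\gamma}=t_0(T/t_0)^{1/\gamma}$. The support of this variable contains $(0,1/4]$, because $d\log(1/t_0)\le c_1L/\beta$ is small. Its density is 1 on $(0,t_0)$ and $\gamma(t/t_0)^{\gamma-1}$ on $(t_0,1/4]$. On the latter interval,

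$$|\gamma(t/t_0)^{\gamma-1}-1|\le Cd\,(t/t_0)^\beta\le Lt^\beta .$$

Thus the law belongs to $\mathcal D(\gamma,\sigma,1)$. ∎

We will use the following bound. In (S), and in (I) when $m\le N^{4\beta}$,

$$x\le y\ \text{ and }\ y\ge m^{-1/2}\quad\Longrightarrow\quad\zeta\le Cy. \tag{B.3}$$

In (S) this is trivial. In (I), (A.2) gives $\delta^2\le C(y/N)^{2\nu}$, and $(y/N)^{2\nu}\le y$ because $y\ge N^{-2\beta}$.

**Lemma B.3.** *There are constants $C_0\ge4$ and $c_2>0$, depending only on $\alpha$, with the following property. Suppose that $\varepsilon=C_0s/m\le1/4$.*

*Let $\pi$ be a finitely supported positive measure of mass at most $1/2$, which gives mass at least $\varepsilon/2$ to $g_+$. Assume that its atoms have associated laws allowed in the model, with $\gamma=\sigma=1$ in (S). Let $\mu$ be a real signed measure on $\mathcal N$ of total variation at most $1/4$. Put*

$$R=\int(\Lambda-1)\,d\pi-\int(\Lambda-1)\,d\mu .$$

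*If $m\|R\|^2\le c_2$, then $r^*(s)\ge c\kappa\delta$. If in addition $\mu=0$, the same bound holds for $r^*_{\rm id}(s)$.*

**Proof.** Write $\mu=\mu^+-\mu^-$ for the Jordan decomposition. Complete each of $\mu^+$ and $\pi+\mu^-$ to a probability measure by adding mass at the zero function. Draw the laws of the $m$ samples independently from the first prior, or independently from the second.

The first prior always produces $H_0$. The second gives mass at least $\varepsilon/2$ to each of $g_+$ and $0$. For $C_0$ large, Chebyshev's inequality shows that both are drawn at least $s$ times, except with probability less than $(1-\alpha)/2$. When this happens, $H_1(s,|\theta_+-1|/2)$ holds.

The two mixture densities of a single sample differ by $R$, and the first is at least $3/4$ everywhere. The chi-square divergence between their $m$-fold products is therefore at most $\exp(\tfrac43m\|R\|^2)-1$. For $c_2$ small, the total variation distance is less than $(1-\alpha)/2$. Every test then has a sum of maximal error probabilities larger than $\alpha$. When $\mu=0$, the first prior produces identically distributed samples. ∎

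**Lemma B.4.** *In (S), and in (I) with $m\le N^{4\beta}$, we have $r^*(s)\ge r^*_{\rm id}(s)\ge c(N\sqrt m)^{-\nu}$ for every $s\le m/2$. In (I), the same holds without the restriction $m\le N^{4\beta}$ if $c$ is allowed to depend on $m$.*

**Proof.** Take $\kappa=1/8$, $K=1$ and $x=c_3/\sqrt m$, with $c_3$ small. Under the null hypothesis, let all samples have the law associated with 0. Under the alternative, form $\lfloor m/2\rfloor$ pairs of samples and leave any remaining sample unchanged. Independently for each pair, assign $(g_+,g_-)$ or $(g_-,g_+)$ with equal probabilities. Then $H_1(s,|\theta_+-\theta_-|/2)$ always holds.

Expand the mixture likelihood ratio of a pair in its $2N$ observations. The first-order component involves only $g_++g_-$ and has squared norm at most $Cx\zeta$. The component of order $p\ge2$ has squared norm at most $(2x)^p/p!$. The chi-square divergence of a pair is thus at most $Cx(\zeta+x)$.

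By (B.3), this is at most $Cc_3/m$. For $c_3$ small, the two laws of the whole data set are at total variation distance less than $1-\alpha$. Now use (A.2) and Lemma B.2. For the last assertion, use $\zeta\le1$ and let $c_3$ depend on $m$. ∎

### B.2. Main results

**Proof of the upper bounds in Theorems 1–3.** We work with the modified variables and the conditioning of Lemma B.1. We show that each conditional error probability is at most $\alpha'$. Each test then has a sum of errors at most $6\alpha'=\alpha/2$.

*The counting test.* Here $u=\log(m/s)$. Call $j$ bad if $|Z_j-\lambda\theta_j|>B\tau^\beta$. Since $m/s\ge2$, we can choose a constant $B$ such that

$$3e^{-cB^2u}\le\alpha's/(2m).$$

We then decrease $c_0$ so that $B\le\tau^{-\beta}$. By Markov's inequality, fewer than $s/2$ indices are bad with probability at least $1-\alpha'$. On this event $\phi_s$ accepts under $H_0$, and it rejects under $H_1(s,r)$ whenever $r\ge5B\tau^\beta$. This gives the bound $C(\log(m/s)/N)^\nu$ under arbitrary dependence.

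*The quadratic test.* Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto the vectors with sum zero, let $|\cdot|$ be the Euclidean norm, and put $v=\sqrt m/(N\tau)$. Write $\boldsymbol M=(M_j)$ and $\boldsymbol\theta=(\theta_j)$. Since $Q=\boldsymbol Z^\top\Pi\boldsymbol Z'$, independence gives

$$\mathbb EQ=|\Pi\boldsymbol M|^2,\qquad \operatorname{Var}Q\le\frac{C|\Pi\boldsymbol M|^2}{N\tau}+\frac{Cm}{(N\tau)^2}\le Cv\,(|\Pi\boldsymbol M|^2+v). \tag{B.4}$$

For $u=m^{-1/2}$ we have $v=m\tau^{2\beta}$, and hence $|\Pi\boldsymbol M-\lambda\Pi\boldsymbol\theta|\le C\sqrt v$. By Chebyshev's inequality, $\phi_Q$ has the required level when $B$ is large. It has the required power when

$$m^{-1/2}|\Pi\boldsymbol\theta|\ge C(N\sqrt m)^{-\nu} \tag{B.5}$$

with $C$ large enough. Under $H_1(s,r)$ we have $|\Pi\boldsymbol\theta|^2\ge sr^2$. This gives the second term in $\psi(s)$.

*The combined test.* If $m/s\ge m^\nu$, then $\log(m/s)\asymp\log m$, so $\phi_1$ attains the first term in $\psi(s)$. If $m/s<m^\nu$, the second term is at most $N^{-\nu}$, and so at most a constant times the first. In both cases $\max(\phi_1,\phi_Q)$ attains $C\psi(s)$.

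*Identical distributions.* In (S) with $s\ge\sqrt m$, use the quadratic test with $u=\sqrt m/s$. Then $v=s\tau^{2\beta}$. Under the null hypothesis $\Pi\boldsymbol M=0$. Under $H_1(s,r)$, at least $s$ coordinates of $\Pi\boldsymbol M$ have absolute value at least $r/2-C\tau^\beta$. By (B.4), the test succeeds when $r\ge C\tau^\beta=C(\sqrt m/(sN))^\nu$, with $C$ large. ∎

**Proof of the lower bounds in Theorems 1 and 2.** Lemma B.4 proves all the claims when $m/s$ is bounded. For statement 2, note that bounded $m/s$ forces bounded $m$. We may therefore assume that $m/s$, and hence $m$, exceeds any prescribed constant. Let $\varepsilon=C_0s/m$.

*Step 1: a general bound.* Let $\pi$ give mass $\varepsilon/2$ to each of $g_+$ and $g_-$. Apply Theorem A.1 with $A=c/(\varepsilon H)$, and put

$$\mu=\frac\varepsilon2(\mu_{g_+}+\mu_{g_-}).$$

For $c$ small, the total variation of $\mu$ is at most $1/4$.

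We bound the orthogonal components of $R$. For $p\le2h$, the component of order $p$ is $\frac\varepsilon2\{R_p(g_+)+R_p(g_-)\}$. For $p=1$, linearity and Lemma B.2 bound its squared norm by $C\varepsilon^2A^{-2\omega}x\zeta$. For $2\le p\le2h$, Theorem A.1 gives the bound $C\varepsilon^2A^{-2\omega}x^p/p!$. For $p>2h$, (A.1) gives the bound $(K^2x)^p/p!$.

We have $\sum_{p\ge q}w^p/p!\le(ew/q)^q$ for $0<w\le q$. Hence, provided $K^2x\le2h$,

$$m\|R\|^2\le Cm\,\varepsilon^{2+2\omega}H^{1/\beta}\,x(\zeta+xe^x)+m\Big(\frac{eK^2x}{2h}\Big)^{2h}. \tag{B.6}$$

The constant does not depend on $\kappa$, $h$ or $J$.

*Step 2: statement 2.* Here $\varepsilon\le C_0m^{-\nu-\eta}$. Since $(\nu+\eta)/\nu>1+2\eta$, (A.6) lets us fix $\kappa$ such that

$$(\nu+\eta)(2+2\omega)\ge1+\eta .$$

Take $h=J=\lceil\eta'\log m\rceil$ with $\eta'=\beta\eta/20$. Then $K=2$ and $H^{1/\beta}\le e^{5h/\beta}\le Cm^{\eta/4}$.

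Let $x=c_4\log m$. If $c_4$ is small enough in terms of $\eta$ and $\beta$, then

$$x(\zeta+xe^x)\le Cm^{\eta/4},\qquad \Big(\frac{eK^2x}{2h}\Big)^{2h}\le\Big(\frac{2ec_4}{\eta'}\Big)^{2\eta'\log m}\le m^{-2}.$$

The right side of (B.6) is then at most $Cm^{-\eta/2}+m^{-1}$, which is below $c_2$ for large $m$. Lemma B.3 and (A.2) give $r^*(s)\gtrsim(\log m/N)^\nu$ in both problems.

*Step 3: statement 1.* Put

$$y=\min\{1,\ (m/s)^{1/(2\nu)}m^{-1/2}\}.$$

Then

$$y\ge m^{-1/2},\qquad m\varepsilon^{1/\nu}y^2\le C,\qquad \psi(s)\le(\log m)^\nu(y/N)^\nu. \tag{B.7}$$

Choose

$$\kappa=1/\log m,\qquad h=\lceil\log m\rceil,\qquad J=1,\qquad x=y\,(\log m)^{-3-1/\beta}.$$

Both $K$ and $H$ are $O(\log m)$, so $K^2x\le1$ for large $m$. Since $\varepsilon\ge1/m$, (A.6) gives $\varepsilon^{2+2\omega}\le C\varepsilon^{1/\nu}$. By (B.3), $\zeta+xe^x\le Cy$. The right side of (B.6) is therefore at most

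$$C(\log m)^{-3}+m\,(e/2h)^{2h},$$

which tends to 0. Lemma B.3 and (A.2) give $r^*(s)\ge c(\log m)^{-C}(y/N)^\nu$. Conclude by (B.7).

*Step 4: statement 3.* This step concerns (S) only. We remove the logarithmic loss by treating the component of order 2 separately. Now

$$y=(m/s)^{1/(2\nu)}m^{-1/2}\le m^{-\eta}.$$

Fix $\kappa$ with $1/\beta-2\omega\le\eta$, and fix an integer $h=J\ge\max(2,1/\eta)$, so that $K=2$. Let $x=c_5y$, where the small constant $c_5$ will be chosen last.

Let $D\ge4$ be a constant to be chosen, and define $t_1$ by $Lt_1^\beta=D\sqrt\varepsilon\,\delta$. We may assume $D\sqrt\varepsilon\le2$, so that

$$t_1/t_0=(D\sqrt\varepsilon/2)^{1/\beta}\le1 .$$

Put

$$g'=\delta\mathbf 1_{(0,t_1)},\qquad g''=\delta\mathbf 1_{[t_1,t_0)},\qquad g=g'+g''=g_+,\qquad \tilde g=g'-g''.$$

Let $\pi$ give mass $\varepsilon/2$ to each of $\pm g$, and mass $1/8$ to each of $\pm2\sqrt\varepsilon\,\tilde g$. The laws associated with the latter two functions belong to $\mathcal D(1,1,1\pm2\sqrt\varepsilon\delta)$. Indeed, their densities are constant on $(0,t_1)$, and on $[t_1,1/4]$ they differ from this constant by at most $4\sqrt\varepsilon\delta\le Lt_1^\beta$.

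The odd components of $\int(\Lambda-1)\,d\pi$ vanish. The component of even order $p$ is

$$\varepsilon\Lambda_p(g)+\varepsilon_p\Lambda_p(\tilde g),\qquad \varepsilon_p=\tfrac14(4\varepsilon)^{p/2}\le\varepsilon .$$

For $p=2$, the parallelogram identity turns this into

$$2\varepsilon\Lambda_2(g')+2D^{-2}\Lambda_2(b_0),\qquad b_0=D\sqrt\varepsilon\,g''\in\mathcal N. \tag{B.8}$$

For each $p\le2h$, solving a Vandermonde system gives a finitely supported signed measure $\xi_p$ on $[-1,1]$ such that $\int w^{p'}d\xi_p(w)=\mathbf 1\{p'=p\}$ for $1\le p'\le2h$. For a signed measure $\chi$ on $\mathcal N$, let $\chi^{[p]}$ be the image of $\xi_p\otimes\chi$ under $(w,b)\mapsto wb$. It is again carried by $\mathcal N$. By homogeneity,

$$\int\Lambda_{p'}\,d\chi^{[p]}=\mathbf 1\{p'=p\}\int\Lambda_p\,d\chi,\qquad 1\le p'\le2h .$$

Let $\chi_0$ be the unit mass at $b_0$. Apply Theorem A.1 to $g$ and $\tilde g$ with $A=c/\varepsilon$, and set

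$$\mu=2D^{-2}\chi_0^{[2]}+\sum_{p=4,6,\dots,2h}(\varepsilon\mu_g+\varepsilon_p\mu_{\tilde g})^{[p]} .$$

Since $h$ is fixed, we can choose $D$ large and $c$ small so that $\mu$ has total variation at most $1/4$.

By (B.8), the second-order component of $R$ is $2\varepsilon\Lambda_2(g')$. Its squared norm is at most

$$C\varepsilon^2(N\delta^2t_1)^2\le C\varepsilon^{1/\nu}x^2 .$$

The odd components of order at most $2h$ vanish. By Theorem A.1, the even components of orders $4$ to $2h$ contribute at most $C\varepsilon^{2+2\omega}x^4$. This is at most $C\varepsilon^{1/\nu}x^2$, because $\varepsilon\ge1/m$ and $x\le m^{-\eta}$. Finally, $\pi$ and $\mu$ are carried by functions with $2N\|\cdot\|^2\le4x$, so the components of order above $2h$ contribute at most $Cx^{2h+1}$.

Using (B.7) and $h\eta\ge1$, we obtain

$$m\|R\|^2\le Cm\varepsilon^{1/\nu}x^2+Cmx^{2h+1}\le Cc_5^2 .$$

For $c_5$ small, Lemma B.3 gives $r^*(s)\gtrsim(y/N)^\nu=(m/s)^{1/2}(N\sqrt m)^{-\nu}$. ∎

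**Proof of the lower bounds in Theorem 3.** Take $\kappa=1/8$ and $K=1$.

For statement 1, divide the samples into $G=\lfloor m/s\rfloor\ge2$ groups, each of size at least $s$. Make the groups independent, and make all samples within a group equal. Under the null hypothesis, every group has the law associated with 0. Under the alternative, one uniformly chosen group has the law associated with $g_+$. The chi-square divergence is

$$\frac{\|\Lambda(g_+)\|^2-1}{G}\le\frac{e^x-1}{G}.$$

With $x=c\log G$, this tends to 0 as $c\to0$, uniformly in $G\ge2$. By (A.2), $r^*_{\rm dep}(s)\gtrsim(\log G/N)^\nu$, and $\log G\asymp\log(m/s)$.

For statement 2, Lemma B.4 handles bounded $m/s$. Otherwise apply Lemma B.3 with $\mu=0$ and with $\pi$ as in Step 1. Since $g_-=-g_+$,

$$m\|R\|^2\le C(s^2/m)\,x^2e^x .$$

Take $x=c\sqrt m/s$ when $s\ge\sqrt m$, and $x=c\log m$ when $s\le m^{1/2-\eta}$, with $c$ small. ∎

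**Proof of Corollary 1.** The test $\max(\phi_1,\phi_Q)$ has the required power if (B.5) holds, or if $\max_j|\theta_j-\overline\theta|\ge C(\log m/N)^\nu$ with $C$ large. If neither holds, then

$$\frac1m\sum_j|\theta_j-\overline\theta|^q\le C^q\,(N\sqrt m)^{-2\nu}\,(\log m/N)^{\nu(q-2)} .$$

This proves the upper bounds.

For the lower bounds, $H_1(s,r)$ is contained in the norm alternative of radius $r(s/m)^{1/q}$. For $q=2$, take $s=\lfloor m/2\rfloor$ and use Lemma B.4. For $q>2$, take $s=\min(\lfloor m^{1-\nu}\rfloor,\lfloor m/2\rfloor)$. Then $s\asymp m^{1-\nu}$ and $\psi(s)\gtrsim N^{-\nu}$, so statement 1 of Theorems 1 and 2 gives the result. ∎
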